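# A Short Proof of Local Convergence for the Adaptive Hyperbox Algorithm and Related Random Search Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Nelson, and Hong showed that a generic random search algorithm on a finite feasible set converges with probability 1 to the set of local minimizers. Their theorem requires strongly consistent sample means and a probability bounded away from zero of sampling each neighbor of the current sample best solution. It also requires that this solution and the newly sampled ones be compared using sample sizes that tend to infinity. We prove the theorem under the same hypotheses in two short steps: a count along a sample path, and one inequality between probabilities. The proof uses no Borel–Cantelli lemma, martingale, or analysis of recurrent solutions. Local convergence of the adaptive hyperbox algorithm, with uniform sampling and diverging sample sizes, follows directly.

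*Key words:* optimization via simulation; random search; local convergence

## 1. Introduction

When a system is too complex to evaluate analytically, candidate designs are often compared by stochastic simulation. If the decision variables are integers, the search for the best design is a *discrete optimization via simulation* (DOvS) problem. Fu (2002) surveys simulation optimization in general.

Algorithms for DOvS differ in what they guarantee. Ranking-and-selection procedures, such as that of Nelson et al. (2001), control the probability of a correct choice but simulate every solution. Globally convergent random search algorithms, such as those of Yan and Mukai (1992) and Andradóttir and Prudius (2009), must keep exploring the whole feasible set.

Locally convergent algorithms ask for less and can therefore concentrate their effort. Hong and Nelson (2006) introduced COMPASS for this purpose, and Hong and Nelson (2007) placed it in a general framework. Xu et al. (2013) adapted the framework to finite feasible sets, so that only the previous sample best solution and the newly sampled solutions need to be simulated on each iteration. Their Proposition 1 establishes local convergence in this setting, and their Proposition 2 applies it to the adaptive hyperbox algorithm (AHA). The proof of Proposition 1 is deferred to an online supplement.

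A common way to prove such a result is to show that the true objective value eventually stops increasing, that good candidates are sampled infinitely often, and that one of them is eventually accepted for good. Zhou and Jiang (2026) and Zhou and Spall (2026) follow this plan for blind random search with noise. Their candidates are independent, so the second Borel–Cantelli lemma applies. In a local search the good candidates depend on the past, and the same plan calls for a conditional version of that lemma.

We give a proof of Proposition 1 that never shows that any solution is sampled infinitely often. It rests on two observations. First, only finitely many iterations can examine a solution that is truly better than the current one. Second, a *single* late visit to a solution that is not a local minimizer produces a late iteration of this kind with probability at least $\epsilon$. Late visits must therefore be unlikely.

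Both devices have precedents. The eventual agreement of sample and true rankings is familiar from the analysis of COMPASS and its framework (Hong and Nelson 2006, 2007), and eventual monotonicity is used explicitly in the two 2026 papers above. Splitting an event at its first occurrence is the device behind the "lemma for events" of Loève (1977). The contribution here is to combine them into a short, complete proof, which invokes none of these works.

Section 2 sets up the problem and the generic algorithm. In §3 we prove the theorem, apply it to AHA, and compare the argument with the usual one. Section 4 concludes.

## 2. Background

Let $\Theta$ be a nonempty finite subset of the integer lattice $\mathbb{Z}^D$. Simulating $\mathbf{x}\in\Theta$ produces observations $G_1(\mathbf{x}),G_2(\mathbf{x}),\ldots$, which are used to estimate a real number $g(\mathbf{x})$. The goal is to minimize $g$ over $\Theta$.

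**Definition.** The *neighborhood* of $\mathbf{x}$ is $\mathcal{N}(\mathbf{x})=\{\mathbf{y}\in\Theta:\|\mathbf{x}-\mathbf{y}\|=1\}$, where the norm is Euclidean. The set $\mathcal{M}$ of *local minimizers* consists of those $\mathbf{x}\in\Theta$ for which no $\mathbf{y}\in\mathcal{N}(\mathbf{x})$ has $g(\mathbf{y})<g(\mathbf{x})$.

**Definition.** An algorithm that reports $\hat{\mathbf{x}}^*_k$ after iteration $k$ is *locally convergent* if $\Pr\{\hat{\mathbf{x}}^*_k\notin\mathcal{M}\text{ infinitely often (i.o.)}\}=0$.

We write $N_k(\mathbf{x})$ for the number of observations of $\mathbf{x}$ taken through iteration $k$, and $\bar G_k(\mathbf{x})$ for their average. The following algorithm is due to Hong and Nelson (2007), in the form used by Xu et al. (2013).

**Algorithm 1** (Generic random search)

*Step 0.* Simulate a starting solution $\mathbf{x}_0\in\Theta$. Put $k=0$, $\hat{\mathbf{x}}^*_0=\mathbf{x}_0$, and $\mathcal{S}(0)=\{\mathbf{x}_0\}$.

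*Step 1.* Increase $k$ by one. Using the information gathered so far, choose a most promising area $\mathcal{C}_k\subseteq\Theta$ and a distribution on it, and draw $m_k$ solutions. Call the set of solutions drawn $\mathcal{S}_k$, and put $\mathcal{S}(k)=\mathcal{S}(k-1)\cup\mathcal{S}_k$.

*Step 2.* Choose an estimation set $\mathcal{E}_k$, and take $a_k(\mathbf{x})$ further observations of each $\mathbf{x}\in\mathcal{E}_k$.

*Step 3.* Let the sample best solution $\hat{\mathbf{x}}^*_k$ be a minimizer of $\bar G_k$ over $\mathcal{E}_k$, with ties broken in any way. Return to Step 1.

Let $\mathcal{F}_k$ denote the history of the algorithm through iteration $k$. In particular, $\mathcal{F}_k$ determines $\hat{\mathbf{x}}^*_0,\ldots,\hat{\mathbf{x}}^*_k$.

## 3. Local Convergence

We prove the convergence results in §3.1 and discuss the argument in §3.2.

### 3.1. The Convergence Theorem

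The hypotheses are those of Xu et al. (2013). One concerns the simulation output, and two concern the algorithm.

**Assumption 1.** *For each $\mathbf{x}\in\Theta$, $r^{-1}\sum_{i=1}^r G_i(\mathbf{x})\to g(\mathbf{x})$ with probability 1 (w.p.1) as $r\to\infty$.*

**Condition 1.** There is a constant $\epsilon>0$ such that, for every $k\ge1$ and $\mathbf{y}\in\Theta$,
$$\Pr\{\mathbf{y}\in\mathcal{S}_k\mid\mathcal{F}_{k-1}\}\ge\epsilon\quad\text{whenever }\mathbf{y}\in\mathcal{N}(\hat{\mathbf{x}}^*_{k-1}).$$

**Condition 2.** For every $k\ge1$, we have $\mathcal{S}_k\cup\{\hat{\mathbf{x}}^*_{k-1}\}\subseteq\mathcal{E}_k\subseteq\mathcal{S}(k)$ and $\min_{\mathbf{x}\in\mathcal{E}_k}N_k(\mathbf{x})\ge1$. Moreover, $\min_{\mathbf{x}\in\mathcal{E}_k}N_k(\mathbf{x})\to\infty$ w.p.1.

Xu et al. state Condition 1 as a property of the sampling distribution on iteration $k$. That distribution is chosen from the history, so the probability is a conditional one, and this is how they compute it for AHA. We have only made the conditioning explicit.

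**Proposition 1** (Xu et al. 2013). *Let $\Theta$ be finite. Under Assumption 1 and Conditions 1 and 2, Algorithm 1 satisfies $\Pr\{\hat{\mathbf{x}}^*_k\notin\mathcal{M}\text{ i.o.}\}=0$.*

**Proof.** Call iteration $k$ *improvable* if some $\mathbf{y}\in\mathcal{E}_k$ has $g(\mathbf{y})<g(\hat{\mathbf{x}}^*_{k-1})$. Let $A_n$ be the event that some iteration $k>n$ is improvable.

*(i) Improvable iterations run out.* Choose $\delta>0$ so that distinct values of $g$ differ by at least $\delta$. Fix a sample path on which the limits in Assumption 1 and Condition 2 hold. Because $\Theta$ is finite, for all large $k$ we have $|\bar G_k-g|<\delta/2$ throughout $\mathcal{E}_k$. For such $k$ and every $\mathbf{y}\in\mathcal{E}_k$,
$$g(\hat{\mathbf{x}}^*_k)<\bar G_k(\hat{\mathbf{x}}^*_k)+\delta/2\le\bar G_k(\mathbf{y})+\delta/2<g(\mathbf{y})+\delta,$$
and hence $g(\hat{\mathbf{x}}^*_k)\le g(\mathbf{y})$. Since $\hat{\mathbf{x}}^*_{k-1}\in\mathcal{E}_k$, from then on $g(\hat{\mathbf{x}}^*_k)$ never rises, and it falls on every improvable iteration. It can fall only finitely often. Thus the events $A_n$ decrease to a null event, and $\Pr\{A_n\}\to0$.

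*(ii) One visit outside $\mathcal{M}$ is enough.* Fix $n$. For $k\ge n$, let $B_k$ be the event that $k$ is the first index from $n$ onward with $\hat{\mathbf{x}}^*_k\notin\mathcal{M}$. These events are disjoint, and $B_k\in\mathcal{F}_k$. On $B_k$, the solution $\hat{\mathbf{x}}^*_k$ has a strictly better neighbor; take the lexicographically first. Given $\mathcal{F}_k$, this neighbor falls in $\mathcal{S}_{k+1}\subseteq\mathcal{E}_{k+1}$ with probability at least $\epsilon$. If it does, iteration $k+1$ is improvable and $A_n$ occurs. Therefore $\epsilon\Pr\{B_k\}\le\Pr\{B_k\cap A_n\}$, and summing over $k\ge n$ gives
$$\epsilon\,\Pr\{\hat{\mathbf{x}}^*_k\notin\mathcal{M}\text{ for some }k\ge n\}\le\Pr\{A_n\}.\tag{1}$$
The left side is at least $\epsilon\Pr\{\hat{\mathbf{x}}^*_k\notin\mathcal{M}\text{ i.o.}\}$, and the right side tends to 0 by (i). $\square$

We now turn to AHA, which specializes Algorithm 1 as follows.

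**Algorithm 2** (Adaptive hyperbox; Xu et al. 2013)

*Sampling.* On iteration $k$, consider the $d$th coordinates of the solutions in $\mathcal{S}(k-1)$. Let $l^{(d)}$ be the largest one strictly below $\hat x^{*(d)}_{k-1}$, or $-\infty$ if there is none. Let $u^{(d)}$ be the smallest one strictly above $\hat x^{*(d)}_{k-1}$, or $+\infty$ if there is none. Make $m\ge1$ independent uniform draws from
$$\mathcal{C}_k=\{\mathbf{x}\in\Theta:\ l^{(d)}\le x^{(d)}\le u^{(d)},\ d=1,\ldots,D\}.$$

*Estimation.* Put $\mathcal{E}_k=\mathcal{S}_k\cup\{\hat{\mathbf{x}}^*_{k-1}\}$. Bring each member of $\mathcal{E}_k$ up to at least $n_k$ observations, where $n_k\ge1$ and $n_k\to\infty$.

One admissible schedule is $n_k=\max\{5,\lceil5(\log k)^{1.01}\rceil\}$. Equation (4) in the advance online version of Xu et al. has "min" in place of "max." This is evidently a misprint, since a bounded schedule violates Condition 2.

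**Proposition 2** (Xu et al. 2013). *Let $\Theta$ be finite. Under Assumption 1, Algorithm 2 is locally convergent.*

**Proof.** Coordinates are integers, so $l^{(d)}\le\hat x^{*(d)}_{k-1}-1$ and $u^{(d)}\ge\hat x^{*(d)}_{k-1}+1$ for every $d$. Hence $\mathcal{C}_k$ contains $\hat{\mathbf{x}}^*_{k-1}$ and all its neighbors. Given $\mathcal{F}_{k-1}$, the first draw equals any specified neighbor with probability $1/|\mathcal{C}_k|\ge1/|\Theta|$. This is Condition 1. The estimation rule gives Condition 2, so Proposition 1 applies. $\square$

### 3.2. Analysis of the Argument

#### 3.2.1. What the Proof Uses.

The simulation output enters only through part (i), which concerns a fixed sample path. No independence or moment assumption is needed beyond what the user relies on for Assumption 1. Common random numbers, steady-state output, and data-dependent sample sizes are all covered.

The sampling distribution enters only through part (ii). That part never asks whether the better neighbor is *selected*, only whether it is *sampled*. This is why the two parts can be combined without conditioning on the estimates being accurate, an event that depends on the future of the search.

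Ties need no separate treatment. For example, let $\Theta=\{0,1,2\}$, with $g(0)=g(1)=1$ and $g(2)=0$. The search can move between $0\in\mathcal{M}$ and $1\notin\mathcal{M}$ with no change in objective value. In general, the sample best solution need not settle even when its objective value does. Inequality (1) is unaffected, because it involves only the first visit outside $\mathcal{M}$ from iteration $n$ onward.

#### 3.2.2. Comparison.

Carried over to Proposition 1, the usual plan described in §1 has four stages:

1. Show that $g(\hat{\mathbf{x}}^*_k)$ is eventually nonincreasing.
2. Use finiteness to extract a solution $\mathbf{x}\notin\mathcal{M}$ that is the sample best infinitely often.
3. Show that a better neighbor of $\mathbf{x}$ is then sampled infinitely often. This requires Lévy's conditional Borel–Cantelli lemma (see Durrett 2019), or an equivalent argument along the successive returns to $\mathbf{x}$.
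4. Show that the search eventually moves strictly below $g(\mathbf{x})$ and cannot return, which is a contradiction.

Part (i) is the first stage, together with the remark that a monotone sequence in a finite set falls only finitely often. Inequality (1) replaces the other three. Its proof is a single sum over disjoint events, and the only limit theorem needed for the whole argument is continuity of probability along a decreasing sequence of events.

The scope of this comparison is limited. The 2026 papers treat a different algorithm on a general domain, and much of their work goes into noise estimates that have no counterpart here. We were also unable to consult the online supplement of Xu et al. (2013) or the full text of Hong and Nelson (2007). We know of no simpler proof of Proposition 1, but we have not compared ours line by line with the proofs in those two sources.

## 4. Conclusion

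We have proved the local convergence theorem of Xu et al. (2013) from first principles and under its original hypotheses. On a finite feasible set, consistent estimation leaves only finitely many improvable iterations. By inequality (1), the probability of ever being outside $\mathcal{M}$ from iteration $n$ onward is at most $1/\epsilon$ times the probability that an improvable iteration is still to come.

The hyperbox geometry matters to this guarantee only because the box contains the neighbors of the sample best solution. Any other geometry or sampling distribution that satisfies Condition 1 is covered by the same proof.

## References

Andradóttir, S., A. A. Prudius. 2009. Balanced explorative and exploitative search with estimation for simulation optimization. *INFORMS J. Comput.* **21**(2) 193–208.

Durrett, R. 2019. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, Cambridge, UK.

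Fu, M. C. 2002. Optimization for simulation: Theory vs. practice. *INFORMS J. Comput.* **14**(3) 192–215.

Hong, L. J., B. L. Nelson. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res.* **54**(1) 115–129.

Hong, L. J., B. L. Nelson. 2007. A framework for locally convergent random-search algorithms for discrete optimization via simulation. *ACM Trans. Model. Comput. Simulation* **17**(4) Article 19.

Loève, M. 1977. *Probability Theory I*, 4th ed. Springer, New York.

Nelson, B. L., J. Swann, D. Goldsman, W. Song. 2001. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Oper. Res.* **49**(6) 950–963.

Xu, J., B. L. Nelson, L. J. Hong. 2013. An adaptive hyperbox algorithm for high-dimensional discrete optimization via simulation problems. *INFORMS J. Comput.* **25**(1) 133–146. Published online October 17, 2011, doi:10.1287/ijoc.1110.0481.

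Yan, D., H. Mukai. 1992. Stochastic discrete optimization. *SIAM J. Control Optim.* **30**(3) 594–612.

Zhou, Z., X. Jiang. 2026. Blind random search with noisy loss measurements: Averaging, thresholding, and almost sure convergence. arXiv:2609.04636.

Zhou, Z., J. C. Spall. 2026. Blind random search with noisy measurements: Almost sure convergence and convergence rates. arXiv:2610.33302.
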